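# Minimax Optimal Sequential Tests for Markov Processes: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Fauß, Zoubir and Poor asserts that every sequential test that is optimal for the maximizers of a certain Bellman equation is minimax optimal. As printed, this statement is shown to be false, and a corrected statement is given a short proof. For convex uncertainty sets, the maximizers are least favorable, the Bellman equation yields the minimax cost, and at least one of the corresponding optimal tests is minimax. All of them are minimax if ties have probability zero. Two finite examples show that neither convexity nor the condition on ties can be dropped. The proof uses a telescoping sum, compactness and a separating hyperplane. The companion theorems on the Bellman equation and on constrained error probabilities are corrected and proven as well.

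## 1 Introduction

A sequential test saves samples by exploiting a model of the data, and it can lose this advantage when the model is wrong. Kiefer and Weiss [9] therefore proposed to control the worst-case run length, and Huber [8] the worst-case error probabilities. Fauß, Zoubir and Poor [7] combined both goals for multiple hypotheses about a Markov process.

Their main result, [7, Theorem 8], concerns distributions $\mathbb Q$ whose conditional densities attain the supremum in a Bellman equation. It states that

$$\Pi^*(\mathbb Q)\subset\Pi^*(\mathcal P),\tag{1.1}$$

where the left-hand side contains the policies that are optimal for $\mathbb Q$ and the right-hand side those that are minimax optimal.

The inclusion (1.1) cannot be proven in its printed generality, because it is false there. The following is shown instead.

- For convex uncertainty sets, $\mathbb Q$ is part of a saddle point and $\emptyset\ne\Pi^*(\mathcal P)\subset\Pi^*(\mathbb Q)$. In the absence of ties, (1.1) holds with equality. The sample space is arbitrary, and the uncertainty sets need not be compact.
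- With ties, (1.1) can fail even for density bands on four points. Without convexity, it can fail even if there are no ties. Nonconvex problems are reduced to their convex hulls.
- The uniqueness claimed in [7, Theorem 7], and presupposed in (1.1), holds exactly when the hypotheses can be told apart asymptotically. A version without this condition is also given.

Earlier work is of two kinds. The first treats the problem at hand. The argument in [7], apparently the only one in this generality, identifies performance metrics with generalized derivatives of the cost function. It relies on a set-valued Leibniz rule, integral equations for worst-case performance, and Gâteaux derivatives. None of these is needed here. For the nonparametric Kiefer–Weiss problem, Fauß and Poor [5, Theorem 3.3] already place extra conditions on the randomization, and that special case is solved by a different method in [6].

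The second kind supplies the ideas used below. Obtaining minimax rules as Bayes rules by compactness goes back to Wald [14]; see [12] for non-sequential tests. Lemma 1 is a verification argument from optimal stopping, and the separation condition is Novikov's [11], imposed on all feasible distributions. The linear description of policies and the mixing of distributions come from extensive games [10, 13]. Compactness of randomized stopping rules is studied in [1], and Lemma 3 is a special case of results in [3, 4]. All three lemmas are proven in full.

Section 2 fixes the problem, and Sections 3 and 4 contain the lemmas. The theorems are stated in Section 5 and discussed in Section 6. The counterexamples follow in Section 7. The whole proof of the main result, Theorem 2, consists of Appendices A, B and D.

## 2 Notation and Problem Formulation

### 2.1 Underlying process and uncertainty model

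The observations $x_1,x_2,\dots$ take values in a $\sigma$-finite measure space $(\Omega_X,\mu)$. A state is updated measurably by $\theta_{n+1}=\xi(\theta_n,x_{n+1})$. For each state $\theta\in\Omega_\Theta$ and each $k=0,\dots,K$, a set $\mathcal P^{(k)}_\theta$ of probability densities is given. The product of these sets over $k$ is denoted by $\mathcal P_\theta$.

A distribution $\mathbb P_k$ is *feasible* if it has jointly measurable conditional densities

$$p^{(k)}_{n+1}(\,\cdot\mid x_1,\dots,x_n)\in\mathcal P^{(k)}_{\theta_n}.$$

These may depend on the whole past, as the least favorable distributions in [7] do. The set of feasible vectors $\mathbb P=(\mathbb P_0,\dots,\mathbb P_K)$ is $\mathcal P$. Index $k\ge1$ belongs to hypothesis $\mathcal H_k$, and the run length is measured under $\mathbb P_0$.

Each $\mathbb P$ defines a statistic $\mathbf z_n=(z_{0,n},\dots,z_{K,n})$ by

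$$z_{k,n}=z_k\prod_{i=1}^n p_i^{(k)}(x_i\mid x_1,\dots,x_{i-1}).$$

The initial state $(\mathbf z,\theta)\in\mathbb R_{\ge0}^{K+1}\times\Omega_\Theta$ is $(\mathbf 1,\theta_0)$ unless stated otherwise.

Measurability is left implicit in [7]. Where functions or selections have to be constructed, the following standard setting is used. Theorem 2 does not require it.

**Assumption R.** The spaces $\Omega_X$ and $\Omega_\Theta$ are standard Borel. Each set $\{(\theta,p):p\in\mathcal P^{(k)}_\theta\}$ is analytic in $\Omega_\Theta\times L^1(\mu)$ and contains the graph of a Borel map on $\Omega_\Theta$.

### 2.2 Testing policies

At each time $n\ge0$, a randomized test either continues (action $0$) or stops and accepts $\mathcal H_j$ (action $j\geq 1$). Let $s_{j,n}(x_1,\dots,x_n)$ be the probability, given the data, that it reaches time $n$ and takes action $j$. Then

$$s_{j,n}\ge0,\qquad \sum_{j=0}^K s_{j,n}=s_{0,n-1},\qquad s_{0,-1}=1.\tag{2.1}$$

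Conversely, any such family is realized by taking action $j$ with probability $s_{j,n}/s_{0,n-1}$, and acting arbitrarily where the denominator vanishes. The set $\Pi$ of policies is therefore identified with the set of measurable families $\pi=(s_{j,n})$ satisfying (2.1), up to $\mu^n$-null sets.

### 2.3 Performance metrics and problem formulation

Let $\gamma(\pi,\mathbb P_0)$ be the expected run length, and let $\alpha_k(\pi,\mathbb P_k)$ be the probability of stopping and rejecting $\mathcal H_k$. For $\lambda\in\mathbb R^K_{\ge0}$, the cost is

$$L_\lambda(\pi,\mathbb P;\mathbf z)=z_0\,\gamma(\pi,\mathbb P_0)+\sum_{k=1}^K\lambda_kz_k\,\alpha_k(\pi,\mathbb P_k),$$

with $0\cdot\infty=0$. The argument $\mathbf z=\mathbf 1$ is omitted, and so is $\lambda$ when it is fixed. Put

$$G^{(0)}(\mathbf z)=z_0,\qquad G^{(j)}(\mathbf z)=\sum_{k\ge1,\;k\ne j}\lambda_kz_k\quad(j\ge1),\qquad g=\min_{j\ge1}G^{(j)}.$$

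Then $L$ is the nondecreasing limit of

$$L^N(\pi,\mathbb P)=\sum_{n<N}\sum_{j=0}^K\int s_{j,n}\,G^{(j)}(\mathbf z_n)\,d\mu^n.\tag{2.2}$$

The minimizers of $L(\cdot,\mathbb P)$ form the set $\Pi^*(\mathbb P)$. Those of $\sup_{\mathbb P\in\mathcal P}L(\cdot,\mathbb P)$ form $\Pi^*(\mathcal P)$. The constrained problem is

$$\inf_{\pi}\,\sup_{\mathbb P_0}\gamma(\pi,\mathbb P_0)\quad\text{s.t.}\quad\sup_{\mathbb P_k}\alpha_k(\pi,\mathbb P_k)\le\bar\alpha_k,\quad k=1,\dots,K.\tag{2.3}$$

In [7, Corollary 2], optimal policies are further taken to be functions of $(\mathbf z_n,\theta_n)$. The examples in Section 7 refute (1.1) with or without this restriction.

## 3 Optimal Tests

The Bellman equation of [7] is

$$\begin{aligned}
\rho(\mathbf z,\theta)&=\min\{g(\mathbf z),\;z_0+d(\mathbf z,\theta)\},\\
d(\mathbf z,\theta)&=\sup_{\mathbf p\in\mathcal P_\theta}D(\mathbf z,\theta;\mathbf p),\\
D(\mathbf z,\theta;\mathbf p)&=\int\rho\big(\mathbf z\,\mathbf p(x),\xi(\theta,x)\big)\,\mu(dx),
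\end{aligned}\tag{3.1}$$

where vectors are multiplied element-wise. Solutions are nonnegative and measurable. Under Assumption R they are taken to be upper semianalytic, meaning that the sets $\{\rho>c\}$ are analytic, and measures are completed. Throughout, $v=\rho(\mathbf 1,\theta_0)$.

**Definition 1.** The set $\mathcal Q$ consists of all $\mathbb Q\in\mathcal P$ whose conditional densities $\mathbf q_{n+1}$ maximize $D(\mathbf z_n,\theta_n;\cdot)$ for all $n$ and $\mu^n$-almost all histories. Here $\mathbf z_n$ is computed from $\mathbb Q$.

**Definition 2.** The uncertainty sets are *separated* if $\int g(\mathbf z_N)\,d\mu^N\to0$ for every initial state and every feasible $\mathbb P$.

This integral is the smallest weighted error sum attainable with $N$ samples. No uniformity in $\mathbb P$ is required.

Given a solution $\rho$ and a feasible $\mathbb P$, write $\rho_n=\rho(\mathbf z_n,\theta_n)$ and $D_n=D(\mathbf z_n,\theta_n;\mathbf p_{n+1})$. Define the excess costs of the actions and a remainder by

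$$e_{0,n}=z_{0,n}+D_n-\rho_n,\qquad e_{j,n}=G^{(j)}(\mathbf z_n)-\rho_n\quad(j\ge1),$$

$$R^N(\pi,\mathbb P)=\int s_{0,N-1}\,\rho_N\,d\mu^N.$$

**Lemma 1.** *For every initial state, policy and feasible $\mathbb P$,*

$$L^N+R^N=\rho(\mathbf z,\theta)+\sum_{n<N}\sum_{j=0}^K\int s_{j,n}\,e_{j,n}\,d\mu^n.\tag{3.2}$$

*Consequently:*

1. *For every feasible $\mathbb P$, some policy satisfies $L^N+R^N\le\rho(\mathbf z,\theta)$ for all $N$.*
2. *If the sets are separated and $\mathbb Q\in\mathcal Q$, then $\min_\pi L(\pi,\mathbb Q)=v$. The minimizers are the policies with*

$$s_{j,n}\,e_{j,n}=0\quad\mu^n\text{-a.e. for all }j,n.\tag{3.3}$$

The proof is in Appendix A. Condition (3.3) is the familiar rule of always taking a cheapest action. It determines the test unless two actions are equally cheap.

**Definition 3.** For $\mathbb Q\in\mathcal Q$, let $\sigma$ be the first $n$ with $g(\mathbf z_n)=\rho_n$. A *tie* occurs if $\sigma<\infty$ and $e_{j,\sigma}=0$ for more than one $j\in\{0,\dots,K\}$. If this event has probability zero under all feasible distributions, $\mathbb Q$ is called *tie-free*.

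## 4 Properties of Policies and Uncertainty Sets

Lemma 1 answers each $\mathbb P$ with its own policy of cost at most $v$. The next two lemmas allow one policy to answer all $\mathbb P$ at once.

**Lemma 2.** *The set $\Pi$ is convex, and it is compact in the product of the weak-star topologies of the spaces $L^\infty(\mu^n)$. The functions $L^N(\cdot,\mathbb P)$ and $R^N(\cdot,\mathbb P)$ are continuous and affine. If all $\mathcal P_\theta^{(k)}$ are convex, then convex combinations of feasible distributions $\mathbb P_k$ are feasible.*

**Lemma 3.** *Let $\mathcal A$ be a convex set of continuous affine functions on $\Pi$. If each $f\in\mathcal A$ is nonpositive somewhere, then all of them are nonpositive at a common point.*

Both are proven in Appendix B.

## 5 Minimax Optimal Sequential Tests

The three theorems below replace Theorems 7, 8 and 9 of [7], in that order.

**Theorem 1.** *Under Assumption R, (3.1) has a smallest solution. It is the only solution if and only if the uncertainty sets are separated. In that case*

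$$\rho(\mathbf z,\theta)=\sup_{\mathbb P}\inf_\pi L(\pi,\mathbb P;\mathbf z),\tag{5.1}$$

*where $\mathbb P$ ranges over the vectors that are feasible from $\theta$.*

**Theorem 2.** *Let the uncertainty sets be convex and separated, let $\rho$ solve (3.1), and let $\mathbb Q\in\mathcal Q$.*

1. *There is a policy $\pi^*$ such that*

$$L(\pi^*,\mathbb P)\le\rho(\mathbf 1,\theta_0)\le L(\pi,\mathbb Q)\qquad\text{for all }\pi\in\Pi,\ \mathbb P\in\mathcal P.\tag{5.2}$$

   *Hence $(\pi^*,\mathbb Q)$ is a saddle point, the minimax cost is $\rho(\mathbf 1,\theta_0)$, and $\emptyset\ne\Pi^*(\mathcal P)\subset\Pi^*(\mathbb Q)$.*

2. *If $\mathbb Q$ is tie-free, then $\Pi^*(\mathbb Q)=\Pi^*(\mathcal P)$. That is, every policy that is optimal for $\mathbb Q$ is minimax optimal.*

**Theorem 3.** *Let Assumption R hold, let the sets be convex, and let $\rho_\lambda$ be the smallest solution of (3.1). Suppose that $\lambda^*$ maximizes $\rho_\lambda(\mathbf 1,\theta_0)-\langle\lambda,\bar\alpha\rangle$ over $\lambda\ge0$, with maximum $\gamma^*$. For $\lambda=\lambda^*$, let the sets be separated and let $\mathbb Q\in\mathcal Q$.*

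*Then (2.3) has value $\gamma^*$ and has a solution, and all its solutions lie in $\Pi^*_{\lambda^*}(\mathcal P)\subset\Pi^*_{\lambda^*}(\mathbb Q)$. Every $\pi\in\Pi^*_{\lambda^*}(\mathcal P)$ satisfies*

$$\begin{aligned}
|\gamma(\pi,\mathbb Q_0)-\gamma^*|&\le|\partial_{z_0}\rho_{\lambda^*}(\mathbf 1,\theta_0)|,\\
\lambda_k^*\,|\alpha_k(\pi,\mathbb Q_k)-\bar\alpha_k|&\le|\partial_{z_k}\rho_{\lambda^*}(\mathbf 1,\theta_0)|,
\end{aligned}\tag{5.3}$$

*where the right-hand sides are the lengths of the partial superdifferentials.*

The proofs are given in Appendices C, D and E.

## 6 Discussion

### 6.1 Convexity and ties

The argument in [7, Appendix H] applies a first-order condition at a maximizer of $D$. This requires feasible line segments, which is where convexity is needed. The condition is then used for *every* generalized derivative, although at a kink it may hold for only *some*. Accordingly, Theorem 2 guarantees that some way of breaking ties is minimax, but it gives no formula for it.

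Nonconvex problems can still be treated, provided that the supremum in (3.1) is taken over the convex hulls.

**Proposition 1.** *Under Assumption R, replacing each $\mathcal P^{(k)}_\theta$ by its convex hull changes neither the worst-case expected run length nor the worst-case error probabilities of any policy.*

### 6.2 Separation

By Theorem 1, separation is exactly what is needed to speak of *the* solution of (3.1), as [7, Theorem 8] does. It can fail. If all sets consist of the same single density, then $g$ is a solution, whereas the smallest solution vanishes at $z_0=0$.

Without separation, the method still yields a test that is at least as good as every terminating test.

**Proposition 2.** *Let the sets be convex. Let $\rho$ be a solution that is nondecreasing and homogeneous of degree one in $\mathbf z$, such as the smallest solution in Theorem 1, and let $\mathbb Q\in\mathcal Q$. Then some policy satisfying (3.3) has worst-case cost at most $v$, and all of them do if $\mathbb Q$ is tie-free. Every policy that stops almost surely under $\mathbb Q_1,\dots,\mathbb Q_K$ has $L(\pi,\mathbb Q)\ge v$.*

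See Appendix F for both proofs.

## 7 Examples

In both examples, $K=2$, $\lambda=(2,2)$, $\mu$ is counting measure, there is no state $\theta$, and $\mathcal P^{(0)}$ contains only the uniform density. The sets $\mathcal P^{(1)}$ and $\mathcal P^{(2)}$ are compact and disjoint, so that

$$\beta=\max_{\mathbf p}\sum_x\sqrt{p^{(1)}(x)\,p^{(2)}(x)}<1.$$

Write (3.1) as $\rho=T\rho$. Since $g\le2\sqrt{z_1z_2}$, induction gives $0\le\rho-T^n0\le2\beta^n\sqrt{z_1z_2}$ for any solution. Each $T^n0$ is continuous. Hence $\rho$ is unique and continuous, and the supremum in (3.1) is attained in every state. All hypotheses of [7, Theorem 8] are thus met.

Both examples also satisfy $\min\{p^{(1)}(x),p^{(2)}(x)\}\le1/10$, so $g(\mathbf p(x))\le1/5<p^{(0)}(x)$. Stopping after one sample is therefore strictly cheaper than continuing, and

$$D(\mathbf 1;\mathbf p)=2\sum_x\min\{p^{(1)}(x),p^{(2)}(x)\}.$$

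### 7.1 Convex sets with ties

On $\{1,2,3,4\}$, consider the density bands

$$p^{(1)}=\tfrac1{10}(a,\,8-a,\,1,\,1),\qquad p^{(2)}=\tfrac1{10}(1,\,1,\,8-b,\,b),\qquad a,b\in[1,7].$$

Here $D(\mathbf 1;\mathbf p)=4/5$ for all $a,b$. Every choice is a maximizer, and $v=9/5<2=g(\mathbf 1)$.

Let $\mathbb Q$ start with $a=b=7$. The observations $2$ and $3$ then give the same statistic $(\frac14,\frac1{10},\frac1{10})$. The optimal policies for $\mathbb Q$ that are functions of $\mathbf z_n$ take one sample and accept $\mathcal H_1$ with probabilities $(1,t,t,0)$, where $t\in[0,1]$. Against $a=b=1$, each of them costs

$$1+2\cdot\frac{8(1-t)+1}{10}+2\cdot\frac{1+8t}{10}=3.$$

The acceptance probabilities $(1,1,0,0)$ cost $9/5$ against every feasible vector. So *none* of the former policies is minimax, and (1.1) fails.

The example also refutes [7, Theorem 9], which asserts (5.3) for all policies that are optimal for $\mathbb Q$. From $\rho_\lambda\le g_\lambda$ and (3.1),

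$$\rho_\lambda(\mathbf z)\le z_0+(\lambda_1z_1+\lambda_2z_2)/5.$$

The choice $a=b=4$ gives equality for $\lambda=(2,2)$ and $\mathbf z$ near $\mathbf 1$. For $\bar\alpha=(\frac15,\frac15)$, it follows that $\lambda^*=(2,2)$ is a maximizer and that the right-hand sides of (5.3) vanish. Yet $\alpha_1(\pi,\mathbb Q_1)=(3-2t)/10$ varies with $t$.

### 7.2 Nonconvex sets without ties

On $\{1,2,3\}$, let

$$\mathcal P^{(1)}=\{\tfrac1{20}(18,1,1),\ \tfrac1{20}(1,18,1)\},\qquad\mathcal P^{(2)}=\{\tfrac1{20}(2,2,16)\}.$$

Both elements of $\mathcal P^{(1)}$ are maximizers, and $v=7/5$. By symmetry, let $\mathbb Q$ start with the first. There are no ties, and the only optimal test takes one sample and accepts $\mathcal H_1$ exactly when $x_1=1$.

Against the second element, this test costs $1+2(\frac{19}{20}+\frac2{20})=3.1$. Accepting $\mathcal H_1$ on $\{1,2\}$ always costs $1+2(\frac1{20}+\frac4{20})=1.5$. Hence (1.1) fails for every $\mathbb Q\in\mathcal Q$.

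## Appendix A: Proof of Lemma 1

All integrals are finite because $0\le\rho\le g\le\sum_k\lambda_kz_k$. Integrating out $x_{n+1}$ gives $R^{n+1}=\int s_{0,n}D_n\,d\mu^n$. Together with (2.1), this yields

$$\sum_j\int s_{j,n}e_{j,n}\,d\mu^n=\sum_j\int s_{j,n}G^{(j)}(\mathbf z_n)\,d\mu^n+R^{n+1}-R^n.$$

Summing over $n<N$ and using $R^0=\rho(\mathbf z,\theta)$ proves (3.2).

For any feasible $\mathbb P$, it holds that $D_n\le d(\mathbf z_n,\theta_n)$, so $\min_je_{j,n}\le0$ by (3.1). The policy that always takes the first action with $e_{j,n}\le0$ proves part 1.

For $\mathbb Q\in\mathcal Q$, it holds that $D_n=d(\mathbf z_n,\theta_n)$ almost everywhere, so all $e_{j,n}\ge0$. Separation gives $0\le R^N\le\int g(\mathbf z_N)\,d\mu^N\to0$. Letting $N\to\infty$ in (3.2) shows that $L(\pi,\mathbb Q)\ge v$, with equality exactly under (3.3). By part 1, the bound is attained. ∎

## Appendix B: Proofs of Lemmas 2 and 3

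*Lemma 2.* The constraints (2.1) are convex and imply $0\le s_{j,n}\le1$. They are weak-star closed, since they can be tested against functions $h\in L^1(\mu^n)$, and $\int h\,\mu(dx_n)$ belongs to $L^1(\mu^{n-1})$. Compactness follows from the theorems of Banach–Alaoglu and Tychonoff. The functions $L^N$ and $R^N$ are finite sums of integrals of the $s_{j,n}$ against integrable functions, so they are continuous and affine.

Now take two feasible distributions with the same index $k$, with joint densities $\ell_n,\ell'_n$ and conditional densities $p_n,p_n'$. Their mixture with weights $t$ and $1-t$ has conditional densities

$$\frac{t\ell_n\,p_{n+1}+(1-t)\ell_n'\,p'_{n+1}}{t\ell_n+(1-t)\ell_n'},$$

taken to be $p_{n+1}$ where the denominator vanishes. For each history this is a convex combination of two elements of $\mathcal P^{(k)}_{\theta_n}$. ∎

*Lemma 3.* By compactness, it suffices to treat finitely many $f_1,\dots,f_m\in\mathcal A$. The image of $\Pi$ under $(f_1,\dots,f_m)$ is compact and convex. Suppose that it misses $(-\infty,0]^m$. Then some $w\ne0$ satisfies

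$$\sum_iw_if_i(\pi)>\sup_{y\le0}\,\langle w,y\rangle\qquad\text{for all }\pi.$$

The supremum is finite, so $w\ge0$ and the supremum is $0$. After normalizing $w$, the left-hand side is an element of $\mathcal A$ that is positive everywhere, a contradiction. ∎

## Appendix C: Proof of Theorem 1

The following facts on measurability are used [2, Propositions 7.47, 7.48 and 7.50]. Let $f\ge0$ be upper semianalytic on a product of standard Borel spaces. Then its integral over one factor and its supremum over the sections of an analytic set are upper semianalytic. If $f$ is bounded, a universally measurable selection attains this supremum within any $\varepsilon>0$.

With a jointly Borel version of $(p,x)\mapsto p(x)$, it follows that the operator $T$ defined by (3.1) preserves nonnegative upper semianalytic functions.

*Existence.* The operator $T$ is monotone. If $0\le u\le Tu$, then $T^nu$ increases to a limit bounded by $g$. This limit is a solution, by monotone convergence and because suprema commute. The choice $u=0$ gives the smallest solution. By induction over the iterates, it vanishes at $z_0=0$ and is nondecreasing and homogeneous in $\mathbf z$.

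*Separation implies uniqueness.* Let $\rho$ be any solution. Part 1 of Lemma 1 gives "$\ge$" in (5.1).

For the converse, put $|\mathbf z|=\sum_kz_k$ and select near-maximizers of the bounded function $D/|\mathbf z|$, read as $0$ at $\mathbf z=0$. Recursively in $n$, this gives a feasible $\mathbb P$ with

$$D_n\ge d(\mathbf z_n,\theta_n)-\varepsilon2^{-n}|\mathbf z_n|\qquad\mu^n\text{-a.e.}$$

Each selection is made Borel by replacing it, on a null set of histories, with the map in Assumption R. Now all $e_{j,n}\ge-\varepsilon2^{-n}|\mathbf z_n|$, while $\int|\mathbf z_n|\,d\mu^n=|\mathbf z|$ and $R^N\to0$. By (3.2), every policy costs at least $\rho(\mathbf z,\theta)-2\varepsilon|\mathbf z|$ under $\mathbb P$. This proves (5.1), and hence uniqueness.

*Uniqueness implies separation.* Fix an initial state and a feasible $\mathbb P$. Since $g$ does not depend on $z_0$, assume $z_0=0$. As a minimum of linear functions, $g$ satisfies $\int g(\mathbf z\mathbf p)\,d\mu\le g(\mathbf z)$. The decreasing limits

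$$u_n(x_1,\dots,x_n)=\lim_{N\to\infty}\int g(\mathbf z_N)\,\mu(dx_{n+1})\cdots\mu(dx_N)$$

therefore exist and obey $u_n\le g(\mathbf z_n)$. By dominated convergence, $u_n=\int u_{n+1}\,\mu(dx_{n+1})$.

Let $u(\mathbf z',\theta')$ be the supremum of $u_n$ over all $n$ and all histories with $(\mathbf z_n,\theta_n)=(\mathbf z',\theta')$, where $\sup\emptyset=0$. This function is upper semianalytic. The two relations for $u_n$ give $u_n\le(Tu)(\mathbf z_n,\theta_n)$, so $u\le Tu$. Hence some solution dominates $u$. By uniqueness it is the smallest solution, which vanishes at $z_0=0$. Thus $u_0=0$, which is separation. ∎

## Appendix D: Proof of Theorem 2

Fix $N$. By (2.2), $L^N$ is affine in $\mathbb P$. By Lemma 2, the functions $L^N(\cdot,\mathbb P)-v$ with $\mathbb P\in\mathcal P$ therefore form a convex set of continuous affine functions. Each is nonpositive somewhere, by part 1 of Lemma 1. Lemma 3 shows that

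$$\Pi_N=\{\pi:L^N(\pi,\mathbb P)\le v\text{ for all }\mathbb P\in\mathcal P\}$$

is nonempty. These compact sets decrease in $N$, so they have a common element $\pi^*$. Letting $N\to\infty$ gives the first inequality in (5.2). The second is part 2 of Lemma 1.

The minimax cost is thus $v$. Any minimax policy has $L(\pi,\mathbb Q)\le v$ and so lies in $\Pi^*(\mathbb Q)$.

Now let $\mathbb Q$ be tie-free and let $\pi\in\Pi^*(\mathbb Q)$. Condition (3.3) holds almost surely under every feasible distribution, since these have densities with respect to $\mu^n$. It forces $\pi$ to continue before $\sigma$ and to take the unique cheapest action, a terminal decision, at $\sigma$. The same is true of $\pi^*$. Hence $L(\pi,\mathbb P)=L(\pi^*,\mathbb P)\le v$ for all $\mathbb P\in\mathcal P$. ∎

## Appendix E: Proof of Theorem 3

For fixed $N$, consider the functions

$$L^N_\lambda(\cdot,\mathbb P)-\gamma^*-\langle\lambda,\bar\alpha\rangle,\qquad\lambda\ge0,\ \mathbb P\in\mathcal P.$$

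They form a convex set, because $t\lambda_k\mathbb P_k+(1-t)\lambda_k'\mathbb P_k'$ is $t\lambda_k+(1-t)\lambda_k'$ times a feasible distribution. Each is nonpositive somewhere, by Lemma 1 and the definition of $\gamma^*$. As in Appendix D, there is a policy $\pi^\dagger$ with

$$L_\lambda(\pi^\dagger,\mathbb P)\le\gamma^*+\langle\lambda,\bar\alpha\rangle\qquad\text{for all }\lambda\ge0,\ \mathbb P\in\mathcal P.$$

Setting $\lambda=0$ bounds its expected run length by $\gamma^*$. Letting $\lambda_k\to\infty$ shows that it meets the constraints. Conversely, by Lemma 1, any policy meeting the constraints has

$$\gamma(\pi,\mathbb Q_0)\ge\rho_{\lambda^*}(\mathbf 1,\theta_0)-\sum_k\lambda_k^*\alpha_k(\pi,\mathbb Q_k)\ge\gamma^*.$$

So $\pi^\dagger$ solves (2.3), with $\gamma(\pi^\dagger,\mathbb Q_0)=\gamma^*$ and $\lambda_k^*\alpha_k(\pi^\dagger,\mathbb Q_k)=\lambda_k^*\bar\alpha_k$. Every solution has worst-case cost at most $\gamma^*+\langle\lambda^*,\bar\alpha\rangle=\rho_{\lambda^*}(\mathbf 1,\theta_0)$, so it lies in $\Pi^*_{\lambda^*}(\mathcal P)$.

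Finally, let $\pi\in\Pi^*_{\lambda^*}(\mathcal P)$, and put $a_0=\gamma(\pi,\mathbb Q_0)$ and $a_k=\lambda_k^*\alpha_k(\pi,\mathbb Q_k)$. The vector $\mathbb Q$ maximizes $L_{\lambda^*}(\pi,\cdot)$, and hence each of its $K+1$ terms separately. By (5.1), $\rho_{\lambda^*}(\mathbf z,\theta_0)\le\langle\mathbf a,\mathbf z\rangle$ for all $\mathbf z$, with equality at $\mathbf 1$. Therefore $a_k\in\partial_{z_k}\rho_{\lambda^*}(\mathbf 1,\theta_0)$ for $k=0,\dots,K$. Applying this to both $\pi$ and $\pi^\dagger$ gives (5.3). ∎

## Appendix F: Proofs of Propositions 1 and 2

*Proposition 1.* Take a distribution that is feasible for the convex hulls, and write each conditional density as a finite convex combination of original densities. By the selection result in Appendix C, this can be done measurably for almost all histories. On the remaining null set, use the map in Assumption R.

Let independent uniform variables $U_n$ choose the components. For each fixed sequence $(U_n)$, the resulting distribution is feasible for the original sets, and averaging over $(U_n)$ recovers the given one. Its expected run length and error probabilities are thus averages of originally feasible values. ∎

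*Proposition 2.* For fixed $N$, consider the convex set of functions

$$f=t\,(L^N+R^N)(\cdot,\mathbb Q)+(1-t)\,L^N(\cdot,\mathbb P)-v,\qquad t\in[0,1],\ \mathbb P\in\mathcal P.$$

Put $\mathbb P'=t\mathbb Q+(1-t)\mathbb P$. Monotonicity and homogeneity give $tR^N(\cdot,\mathbb Q)\le R^N(\cdot,\mathbb P')$. Hence $f\le(L^N+R^N)(\cdot,\mathbb P')-v$, which is nonpositive somewhere by Lemma 1.

By (3.2), $f$ is nondecreasing in $N$. The argument of Appendix D therefore gives one policy with $f\le0$ for all $t$, $\mathbb P$ and $N$. The case $t=0$ bounds its worst-case cost by $v$, and the case $t=1$ gives (3.3). If $\mathbb Q$ is tie-free, (3.3) determines the test almost surely, as before.

If the stopping time $\tau$ of a policy is almost surely finite under $\mathbb Q_1,\dots,\mathbb Q_K$, then $R^N\le\sum_k\lambda_k\mathbb Q_k(\tau\ge N)\to0$. Now (3.2) gives $L(\pi,\mathbb Q)\ge v$. ∎
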